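# Testing Stationarity of High-dimensional Gaussian Autoregressions with Arbitrary Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to decide whether the largest root of an $n$-dimensional vector autoregression lies inside, on or outside the unit circle. The innovations are i.i.d. Gaussian and excite every direction of the state space. Otherwise the coefficient matrix, innovation covariance, intercept and initial value are arbitrary. Let $\rho$ be the spectral radius, and let $n\ge3$, $0<\delta\le1$ and $0<\alpha\le1/10$. We construct a test of $\rho\ge1$ against $\rho\le1-\delta$ with error probabilities at most $\alpha$ from $O(\delta^{-1}n\log(n/\alpha))$ observations. This is optimal up to a constant when $\alpha\le1/n$, and up to a factor of order $(\log\log n)^2$ otherwise. In particular, no test has nontrivial worst-case asymptotic power when the sample size $T$ is proportional to $n$. For testing $\rho\le1$ against $\rho\ge1+\delta$, the exact order of the required sample size is $\delta^{-1}(n+\log(1/\alpha))$. Finally, suppose that $\rho\le1$ and that every root either equals 1 or is at distance at least $\delta$ from 1. Then the proportion of roots equal to 1 can be estimated consistently whenever $\delta T/n\to\infty$, whatever the orders of integration.

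## 1 Introduction

The roots of a vector autoregression (VAR) determine whether it is stationary, integrated or explosive. Liu and Wang (2023, 2026) showed that the sample correlation matrix can distinguish these cases in high dimensions. Their key observation is that standardization keeps the spectrum on one scale however fast the series grow. Their classification concerns series that share one scalar autoregressive polynomial. Their unit root test compares the coefficient matrix $\Pi=I_n$ with $\|\Pi\|<1$, or with a block-diagonal mixture of the two.

For a general VAR, stationarity is governed by the spectral radius $\rho$ of $\Pi$. A stationary VAR can have $\|\Pi\|>1$. A nonstationary one can have a single unit root, at an unknown frequency and in an unknown direction.

Existing results impose structure of various kinds.

- Zhang, Pan and Gao (2018) and Onatski and Wang (2021) study the leading sample eigenvalues of panels of integrated series.
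- Bykhovskaya and Gorin (2022) test the absence of cointegration when $n$ and $T$ are proportional.
- Zhang, Robinson and Yao (2019) estimate the cointegration rank for $n=o(T^{1/2})$. Gao and Tsay (2021) allow larger $n$ with a fixed number of unit roots.
- The uniform inference of Holberg and Ditlevsen (2023) has fixed dimension and a well-conditioned Jordan-like basis. It excludes higher orders of integration and seasonal unit roots.
- Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) bound the error of least squares through Gramians or condition numbers of the system.
- Costa et al. (2026) quantify the uncertainty in the distance to instability, using a Gaussian approximation for the estimator.

We are not aware of an earlier test whose size and power are controlled over all coefficient matrices. Our main contributions, all under Gaussian innovations and the controllability condition in Assumption 2.1, are as follows.

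1. We test $\rho\ge1$ against $\rho\le1-\delta$ with $O(\delta^{-1}n\log(n/\alpha))$ observations. Every test needs at least a constant multiple of $\delta^{-1}n\{\log(1/\alpha)+\log n/(\log\log n)^2\}$.
2. Testing $\rho\le1$ against $\rho\ge1+\delta$ takes exactly the order $\delta^{-1}(n+\log(1/\alpha))$. The two tests together place the largest root inside, on or outside the circle.
3. When $\rho\le1$, we estimate $n^{-1}\operatorname{Tr}(\Pi^m)$ consistently, uniformly over $\Pi$, as $nm/T\to0$. This gives the proportion of roots at any point of the unit circle that is separated from the other roots.

Three difficulties arise.

1. *Non-normality.* A perturbation of size $\delta^n$ can move the eigenvalues of a Jordan block by $\delta$. An accurate estimate of $\Pi$ therefore need not locate its roots.
2. *Failure of estimation.* Estimating $\Pi$ can take exponentially many observations (Tsiamis and Pappas, 2021). Least squares can also be inconsistent under repeated explosive roots (Phillips and Magdalinos, 2013).
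3. *Transients.* An arbitrary initial value can dominate the sample in as many as $n$ directions.

We handle them by taking standardization further. Liu and Wang work with $\mathbf X'\operatorname{diag}(\mathbf X\mathbf X')^{-1}\mathbf X$ for a centered data matrix $\mathbf X$. We replace the diagonal by the full Gram matrix, which gives the projection onto the row space of the data. This projection does not depend on the coordinates, and the features of it that we use can be bounded through the eigenvalues of $\Pi$ alone.

Section 2 introduces three statistics and states their properties. Section 3 gives the lower bounds, and Section 4 derives the tests and the estimator. The remaining proofs are in the Supplementary Materials.

We use the following notation.

1. $c$ and $C$ are positive absolute constants that may change from line to line.
2. $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Euclidean or spectral, Frobenius and nuclear norms. For a sequence $y$ and an index set $I$, $\|y\|_I^2=\sum_{t\in I}|y_t|^2$.
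3. $A'$ is the transpose and $A^*$ the conjugate transpose. The lag operator is $L$.
4. The *roots* of a VAR are the eigenvalues of $\Pi$, counted with algebraic multiplicity.

## 2 Spectral statistics of high-dimensional autoregressive processes with arbitrary coefficient matrices

We observe $X_0,\dots,X_T\in\mathbb R^n$ generated by
$$X_t=\phi+\Pi X_{t-1}+\Gamma\varepsilon_t,\tag{2.1}$$
where $\phi\in\mathbb R^n$ and $\Pi,\Gamma\in\mathbb R^{n\times n}$ are unknown.

**Assumption 2.1.** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $X_0$. The matrix $[\Gamma,\Pi\Gamma,\dots,\Pi^{n-1}\Gamma]$ has rank $n$.

The rank condition, called controllability, holds whenever $\Gamma$ is invertible. It also holds for the companion form of any VAR($d$) of $n_0$ series with nonsingular innovation covariance, in which case $n=n_0d$.

Given positive integers $m$ and $N$ with $2mN\le T$, define
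$$Z_t=\frac{X_{(N+t)m}-X_{tm}}{\sqrt2},\quad 0\le t\le N,\qquad \mathbf Z=[Z_1,\dots,Z_N].\tag{2.2}$$
The subtraction removes the intercept, and the step $m$ replaces $\Pi$ by $\Pi^m$. Let $\hat P$ be the orthogonal projection of $\mathbb C^N$ onto $\{\mathbf Z'a:a\in\mathbb C^n\}$.

### 2.1 Canonical correlation with geometric sequences

Put $\ell=2^{16}n$, and let $N$ be a multiple of $\ell$. Split $\{1,\dots,N\}$ into consecutive blocks of length $\ell$. For $\mu\in\mathbb C$ with $|\mu|\le1$, let $P_\mu$ be the orthogonal projection onto the sequences whose restriction to each block is a multiple of $(\mu^{\ell-1},\dots,\mu,1)$. The first statistic is
$$\hat r=\max_{|\mu|\le1}\|P_\mu\hat P\|.$$

**Theorem 2.1.** *Under Assumption 2.1, let $N$ be a multiple of $\ell$.*

1. *If $\rho^m\le1/16$, then $\mathbb P(\hat r>1/4)\le Cn^3e^{-cN/n}$.*
2. *If $\rho\ge1$, then $\mathbb P(\hat r<3/4)\le Ce^{-cN/n}$.*

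**Remark 2.1.**

a. Correlating integrated series with deterministic functions is an established idea; see Bierens (1997), Phillips (1998) and Müller and Watson (2008). The point of Theorem 2.1 is that its bounds hold for every $\Pi$ and $\Gamma$.

b. A grid of $Cn^3$ values of $\mu$ gives $\hat r$ to within $1/8$, so the resulting test can be computed in polynomial time.

**Outline of the proof of Theorem 2.1.** In the stationary case, choose coordinates in which the stationary covariance is $I_n$. The trace of the spectral density is then a sum of $n$ Poisson kernels, one for each root. It is therefore $O(n)$ at every frequency, however non-normal $\Pi$ is. Hence a fixed subspace of dimension $N/\ell$ captures little of any linear combination of the series. If $\rho\ge1$, a left eigenvector produces a scalar AR(1) process, and this process is nearly geometric on each block.

### 2.2 Growth within the sample

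Let $G_s=\sum_{t=1}^sZ_tZ_t'$. For even $N$, define
$$\hat\gamma=\lambda_{\max}(G_{N/2}^{-1}G_N)^{1/(2N)},$$
with $\hat\gamma=\infty$ if $G_{N/2}$ is singular.

**Theorem 2.2.** *Under Assumption 2.1, let $N\ge24n$ be even.*

1. *If $\rho\le1$, then $\mathbb P(\hat\gamma>64)\le Ce^{-cN}$.*
2. *If $\rho^m\ge2^{16}$, then $\mathbb P(\hat\gamma\le64)\le Ce^{-cN}$.*

### 2.3 Roots of the least squares estimator

Take $N=2\lfloor T/(4m)\rfloor$, and let $\hat\lambda_1,\dots,\hat\lambda_n$ be the eigenvalues of
$$\hat A=\Big(\sum_{t=1}^NZ_tZ_{t-1}'\Big)\Big(\sum_{t=1}^NZ_{t-1}Z_{t-1}'\Big)^{-1}.$$
Write $\lambda^\flat=\lambda$ if $|\lambda|\le1$, and $\lambda^\flat=1/\bar\lambda$ otherwise. Set $\hat t_m=\sum_j\hat\lambda_j^\flat$, with $\hat t_m=0$ if $\hat A$ is undefined.

**Theorem 2.3.** *Under Assumption 2.1, if $\rho\le1$, then for every $m\ge1$,*
$$\mathbb E\,|\hat t_m-\operatorname{Tr}(\Pi^m)|\le Cn\,(nm/T)^{1/11}.$$

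**Outline of the proof of Theorem 2.3.** We compare the fitted and true characteristic polynomials on the unit circle. The residual sum of squares is at most that of the innovations, so the ratio of the polynomials cannot be large at many frequencies. By Jensen's formula, the logarithm of its modulus has nonnegative mean. Together these facts make the Fourier coefficients of that logarithm small, and the first coefficient is $-\{\hat t_m-\operatorname{Tr}(\Pi^m)\}/2$.

## 3 Lower bounds for testing high-dimensional autoregressive processes

The *risk* of a test is the sum of its largest error probabilities under the two hypotheses, over all models satisfying Assumption 2.1. Let $\mathcal R_1$ be the infimum of the risk for testing $\rho=1$ against $\rho\le1-\delta$. Let $\mathcal R_2$ be the infimum for testing $\rho\le1$ against $\rho\ge1+\delta$.

**Theorem 3.1.** *Let $0<\delta\le1$.*

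1. *$\mathcal R_1\ge\frac12\exp\{-\delta T/(2n)\}$.*
2. *Fix $\tau>0$. If $T\le\tau\,n\log n/\{\delta(\log\log n)^2\}$, then $\mathcal R_1\ge1-C\tau-o(1)$ as $n\to\infty$, uniformly in $\delta$.*
3. *$\mathcal R_2\ge\frac12e^{-2\delta T}$. Moreover, $\mathcal R_2\ge0.4$ if $T\le n/(8\delta)$.*

*These bounds still hold if it is known that $\phi=X_0=0$ and $\Gamma=I_n$.*

**Remark 3.1.**

a. By part 2, $\mathcal R_1\to1$ when $n\to\infty$ and $T=O(n)$, even for $\delta=1$. In this regime a VAR whose roots are all zero cannot be distinguished from the class with a root on the unit circle. Some structural restriction, such as those of Liu and Wang, is therefore necessary there.

b. Cochrane (1991), Blough (1992) and Faust (1996) showed that unit root and stationary processes are nearly observationally equivalent when the dynamics are unrestricted. Theorem 3.1 quantifies this for a state of dimension $n$.

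c. The matrices used in the proof are far from normal. We make no lower-bound claim for classes in which $\Gamma=I_n$ and $\|\Pi\|$ is bounded.

**Outline of the proof of Theorem 3.1.** We insert a root on the unit circle into a scalar AR($n$) process, changing its spectral density essentially only on a band of width about $\delta/n$. For part 2, we also depress the spectral density around the root, which pays for most of the energy the root contributes. We then hide the band at one of $\sqrt n$ frequencies.

## 4 Applications

### 4.1 Unit root test and location of the largest root

Given $\delta\in(0,1]$, take $m=\lceil16/\delta\rceil$. Suppose $T\ge2m\ell$, and let $N$ be the largest multiple of $\ell$ with $2mN\le T$. Then
$$(1-\delta)^m\le1/16,\qquad(1+\delta)^m\ge2^{16},\qquad N\ge\delta T/68.\tag{4.1}$$
The procedure is as follows.

1. If $\hat\gamma>64$, report that the largest root is *outside* the unit circle.
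2. Otherwise, report *inside* if $\hat r<1/2$, and *on* if $\hat r\ge1/2$.

Let $T_1$ be the least sample size at which some test of $\rho\ge1$ against $\rho\le1-\delta$ has both error probabilities at most $\alpha$, uniformly under Assumption 2.1. Define $T_2$ in the same way for $\rho\le1$ against $\rho\ge1+\delta$.

**Theorem 4.1.** *For $n\ge3$, $0<\delta\le1$ and $0<\alpha\le1/10$,*
$$c\,\frac n\delta\Big\{\log\frac1\alpha+\frac{\log n}{(\log\log n)^2}\Big\}\le T_1\le C\,\frac n\delta\log\frac n\alpha,$$
$$c\,\frac{n+\log(1/\alpha)}\delta\le T_2\le C\,\frac{n+\log(1/\alpha)}\delta.$$
*Moreover, suppose that Assumption 2.1 holds, that $T\ge2m\ell$, and that $\rho\in[0,1-\delta]\cup\{1\}\cup[1+\delta,\infty)$. Then the procedure above errs with probability at most $Cn^3e^{-c\delta T/n}$.*

*Proof.* Use the rejection regions $\{\hat r<1/2\}$ and $\{\hat\gamma>64\}$. The upper bounds and the last assertion follow from Theorems 2.1 and 2.2 and (4.1).

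A test with both errors at most $\alpha$ has risk at most $2\alpha\le1/5$. The lower bounds then follow from Theorem 3.1, with $\tau$ a small absolute constant. For bounded $n$, part 1 of that theorem covers the second term in the bound on $T_1$. ∎

### 4.2 Estimating the proportion of unit roots

For $|z|=1$, let $k(z)$ be the algebraic multiplicity of $z$ as a root. For example, suppose that the series are an unknown invertible linear transformation of independent autoregressions, integrated of orders $d_1,d_2,\dots$. Then $k(1)=\sum_id_i$. Define
$$\hat k(z)=\frac1J\sum_{m=1}^J\operatorname{Re}(\bar z^m\hat t_m),\qquad J=\big\lceil\delta^{-1}(\delta T/n)^{1/12}\big\rceil.$$

**Theorem 4.2.** *Under Assumption 2.1, let $\rho\le1$, $0<\delta\le1$ and $\delta T\ge n$. Suppose that every root $\lambda\ne z$ satisfies $|\lambda-z|\ge\delta$. Then*
$$\mathbb E\,\frac{|\hat k(z)-k(z)|}{n}\le C\Big(\frac n{\delta T}\Big)^{1/12}.$$

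*Proof.* Each root $\lambda\ne z$ satisfies $|J^{-1}\sum_{m\le J}(\bar z\lambda)^m|\le2/(J\delta)$. By Theorem 2.3, the left side is therefore at most $2/(J\delta)+C(nJ/T)^{1/11}$. The choice of $J$ gives the claim. ∎

**Remark 4.1.**

a. The other roots may lie on the unit circle, and Jordan blocks may have any size.

b. Nothing can be learned about the roots uniformly when $T\le n$. Take $\phi=X_0=0$ and $\Gamma=e_1e_1'$, and let $\Pi e_j=e_{j+1}$ for $j<n$. The data do not depend on the last column of $\Pi$, which can produce any real monic characteristic polynomial of degree $n$.

c. We have not closed the $(\log\log n)^2$ gap for $T_1$ at fixed $\alpha$, and we do not claim that the exponent $1/12$ is optimal. The numerical constants were chosen to shorten the proofs and would need calibration before use on data.

---

# Supplementary Materials

## A Basic settings

Put $A=\Pi^m$. Write $\sum_{i<m}\Pi^i\Gamma\Gamma'(\Pi')^i=BB'$, where $B\in\mathbb R^{n\times q}$ has rank $q\le n$. By (2.1) and (2.2),
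$$Z_t=AZ_{t-1}+B\xi_t,\qquad\xi_t=(\xi_t^+-\xi_t^-)/\sqrt2,\qquad1\le t\le N.\tag{A.1}$$
Here $\xi^-$ and $\xi^+$ are i.i.d. $\mathcal N(0,I_q)$ sequences built from the innovations up to and after time $Nm$, respectively. Thus the $\xi_t$ are i.i.d. $\mathcal N(0,I_q)$, and $\xi^+$ is independent of $(Z_0,\xi^-)$. We never assume that $Z_0$ is independent of $\xi$.

By Assumption 2.1,
$$v\in\mathbb C^n\text{ and }v'A^jB=0\text{ for all }j\ge0\quad\Longrightarrow\quad v=0.\tag{A.2}$$
All three statistics are unchanged when $Z_t$ is multiplied by an invertible real matrix.

We use the following standard results.

**(T1)** If $f$ is $K$-Lipschitz and $e$ is standard Gaussian, then $\mathbb P(f(e)\ge\mathbb Ef(e)+s)\le e^{-s^2/(2K^2)}$.

**(T2)** (Tropp, 2012, Theorem 3.6 and Corollary 4.2.) For independent symmetric $n\times n$ matrices $W_i$ and $\theta>0$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iW_i\Big)\le s\Big)\le e^{\theta s}\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{-\theta W_i}\Big).$$
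Let $H$ be a $p_1\times p_2$ matrix with centered jointly Gaussian entries, and let $v=\max(\|\mathbb EHH'\|,\|\mathbb EH'H\|)$. Then $\mathbb P(\|H\|\ge s)\le(p_1+p_2)e^{-s^2/(2v)}$.

**(T3)** Suppose that membership in a class of sets is decided by the sign of a quadratic polynomial in $d$ real parameters. Then the class has VC dimension at most $Cd$ (Warren, 1968). For at most $N$ independent points, the expected supremum over the class of the absolute difference between the count and its mean is at most $C\sqrt{dN}$. See Vershynin (2018, Theorem 8.3.23), whose symmetrization proof does not require identical distributions.

**(T4)** If $\Lambda=dP_1/dP_0$, the two error probabilities of any test sum to at least $\mathbb E_0\min(1,\Lambda)$. Moreover, $\mathbb E_0\min(1,\Lambda)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ (Tsybakov, 2009, Lemma 2.6).

**(T5)** Let $e,\tilde e$ be independent standard Gaussian vectors, and put $e_s=se+\sqrt{1-s^2}\,\tilde e$. For bounded locally Lipschitz $f_1,f_2$ with square-integrable gradients, the Gaussian covariance identity states that
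$$\operatorname{Cov}(f_1(e),f_2(e))=\int_0^1\mathbb E\langle\nabla f_1(e),\nabla f_2(e_s)\rangle\,ds.$$

## B Canonical correlation: proof of Theorem 2.1

### B.1 A preliminary lemma

The following is an elementary case of the bounds on powers of contractions studied by Pták and Young (1980).

**Lemma B.1.** *Let $M$ act on an $n$-dimensional complex Hilbert space, with $\|M\|\le1$ and spectral radius at most $1/16$. Then $\|M^{2n}\|\le1/2$.*

*Proof.* In a Schur basis, $M=D+U$, where $D$ is diagonal and $U$ is strictly triangular. We have $\|D\|\le1/16$ and $\|U\|\le2$. In the expansion of $(D+U)^{2n}$, every word with at least $n$ factors $U$ vanishes. At most $4^n$ words remain, each of norm at most $2^n16^{-n}$. ∎

### B.2 The stationary case

**Step 1: normalization.** By (A.2), the matrix $\sum_{j\ge0}A^jBB'(A')^j$ is positive definite. Change coordinates so that it equals $I_n$. Then $AA'+BB'=I_n$, so Lemma B.1 applies to $A$.

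Let $Y_t$ be the solution of (A.1) with $Y_0=Y_N$, and put $\mathbf Y=[Y_1,\dots,Y_N]$. Then
$$Z_t=Y_t+A^t(Z_0-Y_0).\tag{B.1}$$
For $\zeta^N=1$, let $\tilde Y(\zeta)=N^{-1/2}\sum_{t=1}^NY_t\zeta^t$, and define $\tilde\xi(\zeta)$ in the same way. Then $\tilde Y(\zeta)=(I-\zeta A)^{-1}B\tilde\xi(\zeta)$. Since $BB'=I-AA'$, its covariance is
$$f(\zeta)=(I-\zeta A)^{-1}+(I-\bar\zeta A')^{-1}-I.$$
With $\lambda_j$ the eigenvalues of $A$, this gives
$$\operatorname{Tr}f(\zeta)=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\zeta\lambda_j|^2}\le2n,\qquad\frac34I\preceq\frac1N\sum_\zeta f(\zeta)\preceq\frac54I.\tag{B.2}$$
The second statement uses $N^{-1}\sum_\zeta(I-\zeta A)^{-1}=(I-A^N)^{-1}$ and $\|A^N\|\le2^{-N/(2n)}$.

It follows that $\|\mathbb E\mathbf Y'\mathbf Y\|\le2n$ and $\mathbb EY_tY_t'\preceq\frac54I$. Also, the map $\xi\mapsto\mathbf Y$ is $\sqrt{2n}$-Lipschitz in the Frobenius norm.

**Step 2: three events.** Grouping conjugate frequencies gives $\mathbf Y\mathbf Y'=\sum_iW_i$, where the $W_i$ are independent, real and positive semidefinite, with $\mathbb E\operatorname{Tr}W_i\le4n$. A nonnegative quadratic form $Q$ in a centered Gaussian vector satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. By Cauchy–Schwarz,
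$$\mathbb EW_i^2\preceq\mathbb E[(\operatorname{Tr}W_i)W_i]\preceq12n\,\mathbb EW_i.$$
Take $\theta=1/(12n)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\log\mathbb Ee^{-\theta W_i}\preceq-\frac\theta2\mathbb EW_i$. By (T2) and (B.2),
$$\mathbf Y\mathbf Y'\succeq\tfrac N4I\tag{B.3}$$
except with probability $ne^{-N/(96n)}$.

Let $t_0=12n$. The second part of (T2), with $v\le15n$, gives
$$\|[Y_1,\dots,Y_{t_0}]\|\le\sqrt N/64\tag{B.4}$$
except with probability $13ne^{-cN/n}$.

The vector $(\mu^{\ell-1},\dots,1)$ has norm at least one and is $\ell^{3/2}$-Lipschitz in $\mu$. Hence $\|P_\mu-P_\nu\|\le4\ell^{3/2}|\mu-\nu|$. Choose a net of $Cn^3$ points such that every $P_\mu$ is within $1/8$ of some $P_\nu$ with $\nu$ in the net.

Since $P_\nu$ has rank $N/\ell$, we have $\mathbb E\|P_\nu\mathbf Y'\|_F^2\le2nN/\ell\le N/128^2$. By (T1),
$$\|P_\nu\mathbf Y'\|_F\le\sqrt N/64\quad\text{for all }\nu\text{ in the net},\tag{B.5}$$
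except with probability $Cn^3e^{-cN/n}$.

**Step 3: transients.** Let $\mathcal D$ be the space of complex sequences $(d_t)_{t\ge1}$ satisfying the recursion given by the characteristic polynomial of $A$. It has dimension $n$ and consists of square-summable sequences. The left shift acts on it as a contraction of spectral radius at most $1/16$.

Lemma B.1 gives $\|d\|_{(t_0,\infty)}\le2^{-6}\|d\|_{[1,\infty)}$ for $d\in\mathcal D$. Writing $\|d\|=\|d\|_{[1,N]}$, we obtain
$$\|d\|_{(t_0,N]}\le\|d\|/32.\tag{B.6}$$
The entries of $(\mu^{\ell-1},\dots,1)$ have nondecreasing moduli. Its first $t_0$ entries therefore carry at most a fraction $t_0/\ell$ of its squared norm. Consequently,
$$\|P_\mu d\|\le\big(\sqrt{t_0/\ell}+1/32\big)\|d\|\le\|d\|/16.\tag{B.7}$$

**Step 4: conclusion.** Assume (B.3)–(B.5), and let $y=\mathbf Z'a$ with $a\in\mathbb C^n$. By (B.1) and the Cayley–Hamilton theorem, $y=x+d$ with $x=\mathbf Y'a$ and $d\in\mathcal D$.

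The three events give $\|x\|_{[1,t_0]}\le\|x\|/32$ and $\|P_\nu x\|\le\|x\|/32$ on the net. With (B.6), this yields $|\langle x,d\rangle|\le\|x\|\|d\|/16$, and so $\|x\|+\|d\|\le2\|y\|$. By (B.7), $\|P_\nu y\|\le\|y\|/8$ on the net. Hence $\hat r\le1/4$. ∎

### B.3 The nonstationary case

Choose $v\ne0$ with $v'A=\lambda v'$ and $|\lambda|\ge1$. By (A.2), we may normalize $\|B'v\|=1$. Put $y_t=v'Z_t$, $\eta_t=v'B\xi_t$ and $\mu=1/\lambda$. Then $y_t=\lambda y_{t-1}+\eta_t$.

If $t$ lies in the block ending at time $t_1$, solving backward gives
$$y_t=\mu^{t_1-t}y_{t_1}-r_t,\qquad r_t=\sum_{s=t+1}^{t_1}\mu^{s-t}\eta_s.\tag{B.8}$$
Thus $\|y-P_\mu y\|\le\|r\|$. We have $\mathbb E\|r\|^2\le N\ell$, and $r$ is $\ell$-Lipschitz in $\xi$. By (T1), $\|r\|^2\le4N\ell$ except with probability $e^{-N/(2\ell)}$.

It remains to bound $\|y\|$ from below. Let $h=500\ell$ and $K=\lfloor N/h\rfloor$. We may assume $K\ge1$, since otherwise the claimed bound is trivial. Let $\omega$ be the unit vector proportional to $(\mu^s)_{s=1}^h$, and put
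$$V_j=\sum_{s=1}^h\omega_sy_{jh+s},\qquad0\le j<K.$$
Then $\|y\|^2\ge\sum_j|V_j|^2$.

The coefficient of $\eta_{jh+i}$ in $V_j$ is $\omega_i(h-i+1)$. Condition on $Z_0$, on $\xi^-$, and on $\xi_t^+$ for $t\le jh$. Then $V_j$ is Gaussian, and the variances of its real and imaginary parts sum to
$$\frac12\sum_{i=1}^h|\omega_i|^2(h-i+1)^2\ge\frac{h^2}6.$$
The inequality is Chebyshev's sum inequality, since both factors are nonincreasing in $i$.

One of the two parts has variance at least $h^2/12$, so the conditional expectation of $e^{-6|V_j|^2/h^2}$ is at most $2^{-1/2}$. Iterating and using Markov's inequality gives
$$\mathbb P(\|y\|^2\le Kh^2/24)\le e^{K/4}2^{-K/2}\le e^{-K/12}.$$
Outside the two exceptional events, $\|r\|^2/\|y\|^2\le192\ell/h<7/16$. Hence $\|P_\mu y\|\ge\frac34\|y\|$. ∎

## C Growth within the sample: proof of Theorem 2.2

When $G_{N/2}$ is invertible, $\hat\gamma^N$ is the maximum of $\|y\|_{[1,N]}/\|y\|_{[1,N/2]}$ over $y=\mathbf Z'a$ with $a\ne0$. The maximum is the same for real and complex $a$.

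### C.1 The case $\rho\le1$

Let $\chi(z)=\det(I-zA)$. For $t>n$,
$$U_t:=\chi(L)Z_t=\operatorname{adj}(I-LA)B\xi_t$$
is a stationary Gaussian moving average of order at most $n-1$. By (A.2), its covariance is nonsingular. Change coordinates so that this covariance is $I_n$. Markov's inequality gives
$$\sum_{n<t\le N}\|U_t\|^2\le4^N\tag{C.1}$$
except with probability $nN4^{-N}$.

Fix a real unit vector $a$, and let $u_t=a'U_t$. By the Fejér–Riesz theorem, the spectral density of $u$ with respect to $d\omega/2\pi$ is $\sigma^2\prod_{j<n}|1-\beta_je^{i\omega}|^2$, with all $|\beta_j|\le1$. By Kolmogorov's formula, $\sigma^2$ is the one-step prediction variance. Since $\operatorname{Var}u_t=1$, we have $\sigma^2\ge4^{-n}$.

Given the earlier values of $u$, the event $|u_t|\le2\cdot8^{-N}$ thus has probability at most $2^{n+1}8^{-N}\le4^{-N}$. There are at least $N/4$ times in $(n,N/2]$, so
$$\mathbb P\big(\|u\|_{(n,N/2]}\le2\cdot8^{-N}\big)\le2^{-N^2/2}.$$
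The unit sphere has a $16^{-N}$-net with at most $2^{6Nn}\le2^{N^2/4}$ points. Combine a union bound with (C.1). Except with probability $Ce^{-cN}$, every unit $a$ satisfies $\|u\|_{(n,N/2]}\ge8^{-N}$, and hence
$$\|u\|_{(n,N]}\le16^N\|u\|_{(n,N/2]}.\tag{C.2}$$

All eigenvalues of $A$ lie in the closed unit disc. The absolute coefficients of $\chi$ therefore sum to at most $2^n$. The first $N$ absolute Taylor coefficients of $1/\chi$ sum to at most $\binom{N+n-1}n\le2^{N+n}$.

Extend $y=\mathbf Z'a$ by zero to $t\le0$, and invert $\chi(L)$. This gives
$$\|y\|_{[1,N]}\le2^{N+n}\big(2^n\|y\|_{[1,n]}+\|u\|_{(n,N]}\big),\qquad\|u\|_{(n,N/2]}\le2^n\|y\|_{[1,N/2]}.$$
The second inequality shows that $G_{N/2}$ is invertible on the good event. With (C.2), the two inequalities give
$$\|y\|_{[1,N]}\le2^{5N+2n+1}\|y\|_{[1,N/2]}\le64^N\|y\|_{[1,N/2]}.\qquad∎$$

### C.2 The explosive case

Take $y$ and $\eta$ as in §B.3, now with $|\lambda|\ge2^{16}$. Given $(Z_0,\xi^-)$, the real or imaginary part of $y_N$ is Gaussian with standard deviation at least $|\lambda|^{N-1}/2$. Therefore, except with probability $Ce^{-cN}$,
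$$|y_N|\ge N|\lambda|^{N/2}\qquad\text{and}\qquad\max_t|\eta_t|\le N.$$
Solving backward from time $N$ as in (B.8) then gives $|y_t|\le2|\lambda|^{-N/2}|y_N|$ for $t\le N/2$. Hence
$$\hat\gamma^N\ge|\lambda|^{N/2}/\sqrt{2N}>64^N.\qquad∎$$

## D Roots of the least squares estimator: proof of Theorem 2.3

Let $\eta=n/N$. Since $|\hat t_m-\operatorname{Tr}A|\le2n$, we may assume that $\eta$ is smaller than a suitable absolute constant. It suffices to prove the bound $Cn\eta^{1/11}$. By §C.1, $\hat A$ is defined except on an event of probability $Ce^{-cN}\le C\eta$, which we discard.

### D.1 Residuals in the frequency domain

We have $\hat A=A+BR$, where $R$ is the least squares coefficient of $\xi_t$ on $Z_{t-1}$. The residuals $r_t=\xi_t-RZ_{t-1}$ satisfy $\sum_t\|r_t\|^2\le\sum_t\|\xi_t\|^2$. Put
$$M(z)=I_q-zR(I-zA)^{-1}B,\qquad\text{so that}\qquad\det M(z)=\frac{\det(I-z\hat A)}{\chi(z)}.\tag{D.1}$$

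Let $\mathcal Z$ be the set of $N$th roots of unity $\zeta$ with $\operatorname{Im}\zeta>0$ and $\chi(\zeta)\ne0$. The vectors $\tilde\xi(\zeta)$, $\zeta\in\mathcal Z$, are independent standard complex Gaussians. Taking Fourier transforms in (A.1) gives
$$\tilde r(\zeta)=M(\zeta)\tilde\xi(\zeta)-\zeta R(I-\zeta A)^{-1}(Z_0-Z_N)/\sqrt N.$$
Thus, for every $w\in\mathbb R^q$, we have $w'\tilde r(\zeta)=F(\zeta,\tilde\xi(\zeta))$ for some $F$ in the nonrandom space
$$\mathcal F=\Big\{(\zeta,x)\mapsto w'x-\zeta a'(I-\zeta A)^{-1}Bx+\frac{p(\zeta)}{\chi(\zeta)}\Big\}.$$
Here $w\in\mathbb R^q$, $a\in\mathbb R^n$, and $p$ is a real polynomial of degree at most $n$. The space has real dimension at most $3n+1$.

Set $h_1=\eta^{-1/5}$ and $h_2=\eta^{-3/10}$. Apply (T3) to the sets $\{|F|^2>s\}$, and integrate over $0<s<h_2$. This shows that
$$\Delta=\sup_{F\in\mathcal F}\Big|\sum_{\zeta\in\mathcal Z}\big\{\min(|F|^2,h_2)-\mathbb E\min(|F|^2,h_2)\big\}\Big|$$
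satisfies $\mathbb E\Delta\le Ch_2\sqrt{nN}=CN\eta^{1/5}$.

Let $\gamma$ be an auxiliary standard complex Gaussian variable. By Anderson's inequality, $\mathbb E\min(|\sigma\gamma+\beta|^2,h_2)\ge\mathbb E\min(\sigma^2|\gamma|^2,h_2)$ for every $\beta\in\mathbb C$. So, simultaneously for all $w$,
$$\sum_{\zeta\in\mathcal Z}\mathbb E_\gamma\min\big(\|M(\zeta)'w\|^2|\gamma|^2,h_2\big)\le\frac12\sum_t(w'r_t)^2+\Delta.\tag{D.2}$$

Average (D.2) over $w$ uniform on $\{\pm q^{-1/2}\}^q$. Put $s(\zeta)=\|M(\zeta)\|_F^2/q$. We can write $\|M(\zeta)'w\|^2|\gamma|^2=s(\zeta)Q$, where $\mathbb EQ=1$, and $\mathbb EQ^3\le C$ by Khintchine's inequality. Since $(x-h_2)_+\le x^3/h_2^2$ for $x\ge0$,
$$\mathbb E\min(sQ,h_2)\ge\min(s,h_1)\,(1-Ch_1^2/h_2^2).$$
We conclude that
$$\frac2N\sum_{\zeta\in\mathcal Z}\min(s(\zeta),h_1)\le1+\epsilon_1\tag{D.3}$$
for a random variable $\epsilon_1\ge0$ with $\mathbb E\epsilon_1\le C\eta^{1/5}$. Here we also used $\mathbb E\,|\sum_t\|\xi_t\|^2/(qN)-1|\le\sqrt{2/N}$.

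### D.2 Logarithmic potentials on the Fourier grid

For $|\lambda|\le1$, write $\lambda=|\lambda|e^{-i\omega_\lambda}$, with $\omega_0=0$, and put $p_\lambda(\zeta)=\log|1-\lambda\zeta|$. With $\lambda_j$ the eigenvalues of $A$, define
$$v=\sum_jp_{\hat\lambda_j^\flat}-\sum_jp_{\lambda_j}.$$
On the unit circle, $|1-\lambda\zeta|\ge|1-\lambda^\flat\zeta|$. By (D.1) and the arithmetic–geometric mean inequality,
$$s(\zeta)\ge|\det M(\zeta)|^{2/q}\ge e^{2v(\zeta)/q}.\tag{D.4}$$

Let $\mathcal K$ consist of the $N$th roots of unity, other than $\pm1$, at angular distance at least $2\pi/N$ from all $2n$ angles $\omega_{\lambda_j}$ and $\omega_{\hat\lambda_j^\flat}$. This set is closed under conjugation and omits at most $6n$ points. Write $\langle f\rangle=N^{-1}\sum_{\zeta\in\mathcal K}f(\zeta)$.

We have $|p_\lambda(e^{i\omega})|\le\log(2\pi/|\omega-\omega_\lambda|)$ for $|\omega-\omega_\lambda|\le\pi$. The $i$th closest point of $\mathcal K$ to any of the $2n$ angles is at distance at least $ci/N$. Hence, for $E\subset\mathcal K$ and $1/N\le x\le1/2$,
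$$\langle1_E\rangle\le x\quad\Longrightarrow\quad\langle|v|1_E\rangle\le Cnx\log(1/x).\tag{D.5}$$

The Fourier coefficients of $p_\lambda$ of orders $0$ and $1$ are $0$ and $-\lambda/2$. We claim that
$$|\langle v\rangle|+\big|\langle v\bar\zeta\rangle+\tfrac12(\hat t_m-\operatorname{Tr}A)\big|\le Cn\eta\log(1/\eta).\tag{D.6}$$
To see this, replace each $p_\lambda$ by $\max(p_\lambda,\log\eta)$. This changes it only on an arc of length $2\pi\eta$. The sums over $\mathcal K$ and the integrals therefore change by at most $C\eta\log(1/\eta)$.

The truncated function has supremum norm and total variation at most $C\log(1/\eta)$. The Riemann sum error and the $6n$ omitted points thus contribute at most $C\eta\log(1/\eta)$. Summing over the $2n$ functions proves (D.6).

### D.3 Conclusion

The event $\epsilon_1>1$ has probability at most $C\eta^{1/5}$, and we discard it. Put
$$x=2v/q,\qquad x_-=\min(x,\log h_1),\qquad\epsilon=\epsilon_1+\eta^{1/5}\log(1/\eta).$$
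By (D.3) and (D.4), $\langle e^{x_-}\rangle\le1+\epsilon_1$. Hence the set $E=\{x>\log h_1\}$ satisfies $\langle1_E\rangle\le2\eta^{1/5}$.

By (D.5), $\langle x-x_-\rangle\le C(n/q)\epsilon$. By (D.6), $\langle x\rangle\ge-C(n/q)\epsilon$. Since $\langle1\rangle\ge1-6\eta$, it follows that
$$\langle e^{x_-}-1-x_-\rangle\le C(n/q)\epsilon.$$
Now $e^x-1-x\ge c\min(x^2,|x|)$ for all real $x$. By Cauchy–Schwarz and $q\le n$,
$$\langle|v|\rangle\le\frac q2\langle|x_-|\rangle+\frac q2\langle x-x_-\rangle\le C\big(\sqrt{qn\epsilon}+n\epsilon\big)\le Cn\sqrt\epsilon.$$
By (D.6), $|\hat t_m-\operatorname{Tr}A|\le Cn\sqrt\epsilon$. Finally, $\mathbb E\sqrt\epsilon\le C\eta^{1/10}\sqrt{\log(1/\eta)}\le C\eta^{1/11}$. ∎

## E Lower bounds: proof of Theorem 3.1

### E.1 Reduction to scalar autoregressions

Let $\psi$ be a real polynomial of degree at most $n$ with $\psi(0)=1$. Let $\psi(L)x_t=\varepsilon_{t,1}$, with $x_t=0$ for $t\le0$. Then $X_t=(x_t,\dots,x_{t-n+1})'$ satisfies (2.1) and Assumption 2.1. Its nonzero roots are the reciprocals of the zeros of $\psi$.

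We compare $\psi_0$ with $\psi_0g$, where $g$ is a real rational function with $g(0)=1$. Let $S$ be the $T\times T$ lower shift matrix. For $f$ analytic near zero, $f(S)$ is the triangular Toeplitz matrix of its Taylor coefficients $f_j$. Thus $\|f(S)\|_F^2\le T\sum_{j<T}|f_j|^2$. If $f$ is analytic on the unit disc, then also $\|f(S)\|\le\sup_{|z|<1}|f(z)|$.

The data are equivalent to $e=\psi_0(S)x$. The vector $e$ is standard Gaussian under the first law $P_0$, and $g(S)e$ is standard Gaussian under the second law $P_g$. Since $\det g(S)=1$, the likelihood ratio $\Lambda_g=dP_g/dP_0$ satisfies
$$\log\Lambda_g=\tfrac12e'Qe,\qquad Q=I-g(S)'g(S).\tag{E.1}$$
Taking expectations gives
$$\mathrm{KL}(P_0\|P_g)=\tfrac12\|g(S)-I\|_F^2,\qquad\mathrm{KL}(P_g\|P_0)=\tfrac12\|g(S)^{-1}-I\|_F^2.\tag{E.2}$$

Every bound below is a lower bound on $\mathbb E_0\min(1,\Lambda)$, where $\Lambda$ is a finite average of such ratios. These bounds carry over to $\Gamma=I_n$ as follows. Keep the companion matrices, which differ from the base matrix by terms $e_1\beta'$, and use $\Gamma_u=\operatorname{diag}(1,u,\dots,u)$. Under the base law, each likelihood ratio equals
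$$\exp\Big\{\sum_t(\beta'X_{t-1})\varepsilon_{t,1}-\tfrac12\sum_t(\beta'X_{t-1})^2\Big\}.$$
This is continuous in $u$ at $0$ for fixed innovations. By bounded convergence, so is $\mathbb E_0\min(1,\Lambda)$. For $u>0$, multiplying the data by $\Gamma_u^{-1}$ gives identity innovation covariance and leaves the roots unchanged.

From now on, put
$$a=1-\delta,\qquad w=b(z)=\frac{z-a}{1-az},\qquad\text{so that}\qquad w+a=\frac{(1-a^2)z}{1-az}.\tag{E.3}$$
The map $b$ preserves the unit disc and the unit circle. If $g$ is a polynomial in $w$ of degree at most $n$, then $(1-az)^ng$ is a polynomial in $z$ of degree at most $n$.

### E.2 Proof of parts 1 and 3

For part 1, take $\psi_0=(1-az)^n$ and
$$g=1-\frac{w+a}{1+a}\cdot\frac1n\sum_{j=0}^{n-1}w^j.$$
As a function of $z$, it satisfies $g(0)=1$ and $g(1)=0$, and it has no zero in the open disc. The two spectral radii are therefore $1-\delta$ and $1$.

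The Laguerre functions $(w+a)w^j/(1+a)$ are orthogonal on $|z|=1$, with squared norm $(1-a)/(1+a)\le\delta$. By (E.2), $\mathrm{KL}(P_0\|P_g)\le\delta T/(2n)$. Now apply (T4).

For part 3, first compare $1-az$ with $1-(1+\delta)z$. Here $g-1=-2\delta z/(1-az)$, so the divergence is at most $2\delta T$.

Next compare $(1-z)^n$ with $(1-z)^n-(\delta z)^n$. This is the classical perturbation of a Jordan block, and its roots are $1+\delta e^{2\pi ij/n}$. The $j$th coefficient of $g-1$ is $-\delta^n\binom{j-1}{n-1}$. For $T\le n/(8\delta)$,
$$\mathrm{KL}(P_0\|P_g)\le\tfrac12n^2\delta^{2n}\binom Tn^2\le\tfrac12n^2(e/8)^{2n}\le0.06.$$
In both cases (T4) gives the claim. ∎

### E.3 Proof of part 2

Since more data cannot increase the minimax risk, we may take $T=\lfloor\tau n\log n/\{\delta(\log\log n)^2\}\rfloor$. Again let $\psi_0=(1-az)^n$. Put
$$k=\lceil11\log\log n\rceil,\qquad p=\Big\lfloor\frac n{2k+4}\Big\rfloor,\qquad\sigma=\frac\delta p.$$
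For large $n$,
$$1\le\sigma T\le\log n\le(6/5)^{k/2},\qquad k\sigma T\le C\tau\log n.\tag{E.4}$$

**Step 1: the alternatives.** Let
$$F(w)=\sum_{j=0}^{p-1}\frac{2(p-j)}{p(p+1)}w^j.$$
Then $F(1)=1$. On the closed disc, $|F|\le1$ and $|(1-w)F(w)|\le4/p$. Positivity of the Fejér kernel also gives $\operatorname{Re}F\ge0$ there.

For $\pi/4\le|\theta|\le\pi/2$, define
$$H_\theta(w)=\frac{w+a}{e^{i\theta}+a}\,F(we^{-i\theta}).$$
Since $|e^{i\theta}+a|\ge1$, we have $|H_\theta(w)-F(we^{-i\theta})|\le4/p$. Thus $\operatorname{Re}H_\theta\ge-4/p$ and $|H_\theta|\le2$ on the disc. Also $H_\theta(e^{i\theta})=1$.

Let $w_*$ maximize $|H_\theta|$ on the circle, and set
$$K_\theta(w)=\frac{w^pH_\theta(w)}{w_*^pH_\theta(w_*)},\qquad g_\theta^+=(1-K_\theta)(1+H_\theta)^k.$$
Then $|K_\theta|\le\min(|w|^p,|H_\theta|)$ on the disc, and $K_\theta(w_*)=1$.

For $\theta>0$, let $g_\theta$ be the product of $g_\theta^+$ and the polynomial with conjugate coefficients. It is real and has degree at most $2(k+2)p\le n$ in $w$. It equals $1$ at $z=0$, has no zero in the open disc, and has a zero on the circle. Hence $\psi_0g_\theta$ defines a VAR with $\rho=1$. Denote its law by $P_\theta$ and its likelihood ratio by $\Lambda_\theta$.

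We now regard these polynomials as functions of $z$. Let $z_\theta=b^{-1}(e^{i\theta})$. Direct calculation gives
$$b(z)-b(z')=\frac{(1-a^2)(z-z')}{(1-az)(1-az')}.\tag{E.5}$$
By (E.3), $|1-az_\theta|\le2\delta$. Combining (E.3) and (E.5), for $|z|\le1$,
$$|H_\theta|\le\frac{4|w+a|}{p\,|w-e^{i\theta}|}=\frac{4|z||1-az_\theta|}{p\,|z-z_\theta|}\le\frac{8\sigma}{|z-z_\theta|}.\tag{E.6}$$

**Step 2: each alternative has small divergence.** Let $|z|=1-1/T$. We show that $|1/g_\theta^+|\le32$.

If $|H_\theta|\le1/2$, then $|1-K_\theta|\ge1/2$ and $|1+H_\theta|^k\ge(1-4/p)^k\ge1/2$.

If $|H_\theta|>1/2$, then $|1+H_\theta|^2\ge5/4-8/p\ge6/5$. In this case also $|w+a|\ge1/2$, so
$$1-|w|^2=\frac{|w+a|^2(1-|z|^2)}{|z|^2(1-a^2)}\ge\frac1{8\delta T}.$$
Therefore $|1-K_\theta|\ge1-e^{-1/(16\sigma T)}\ge1/(32\sigma T)$, and (E.4) gives the bound.

When $k|H_\theta|\le1/2$, we have $|g_\theta^+-1|\le Ck|H_\theta|$. Together with (E.6), this gives
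$$|1/g_\theta^+-1|\le C\min\big(1,\,k\sigma/|z-z_\theta|\big)\qquad\text{on }|z|=1-1/T.$$
The conjugate factor satisfies the same bound with $z_{-\theta}$. The mean square of $1/g_\theta-1$ on this circle is therefore at most $Ck\sigma$. By Parseval's identity, (E.2) and (E.4),
$$\mathrm{KL}(P_\theta\|P_0)\le CTk\sigma\le C\tau\log n.$$

Let $\bar\Lambda_\theta=\min(\Lambda_\theta,n^{1/20})$. Under $P_\theta$, the negative part of $\log\Lambda_\theta$ has mean at most $1$. Markov's inequality gives
$$1-\mathbb E_0\bar\Lambda_\theta\le P_\theta\big(\log\Lambda_\theta>\tfrac1{20}\log n\big)\le C\tau+o(1).\tag{E.7}$$

**Step 3: distinct alternatives are nearly orthogonal.** Let $\Theta$ consist of $\lceil\sqrt n\rceil$ equally spaced points spanning $[\pi/4,\pi/2]$. By (E.3) and (E.5), the points $z_{\pm\theta}$, $\theta\in\Theta$, are more than $2\kappa$ apart, where $\kappa=c\delta/\sqrt n$. For large $n$, $T\kappa\ge1$.

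For $\zeta^T=1$, put $f_\zeta=T^{-1/2}(\bar\zeta^t)_{t=1}^T$. Let $E_\theta$ be the orthogonal projection onto those $f_\zeta$ with $\zeta$ within $\kappa$ of $z_\theta$ or $z_{-\theta}$. These projections are mutually orthogonal.

For $|z|=1$, put $R_z=(I-\bar zS)^{-1}$. Summing a geometric series shows that $\|R_zf_\zeta\|$ and $\|R_z^*f_\zeta\|$ are at most $2/|z-\zeta|$. Hence, for $z=z_{\pm\theta}$,
$$\|R_z(I-E_\theta)\|_F^2+\|R_z^*(I-E_\theta)\|_F^2\le CT/\kappa.\tag{E.8}$$

We can write $g_\theta-1=H_\theta V_1+H_{-\theta}V_2$, where $V_1$ and $V_2$ are analytic and bounded on the disc by $C^k=n^{o(1)}$. By (E.6), $(1-\bar z_\theta z)H_\theta$ is bounded by $8\sigma$. Thus $D=g_\theta(S)-I$ has the form
$$D=M_1R_{z_\theta}+M_2R_{z_{-\theta}},\qquad\|M_i\|\le C^k\sigma,$$
where all factors are functions of $S$ and so commute. By (E.8),
$$\|D(I-E_\theta)\|_F+\|D'(I-E_\theta)\|_F\le C^k\sigma\sqrt{T/\kappa}=n^{-1/4+o(1)}.$$
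Also $\|D\|\le C^k$. By (E.6) and $|H_\theta|\le2$, we have $\|D\|_F\le C^k\sqrt{\sigma T}=n^{o(1)}$.

The matrix in (E.1) is $Q_\theta=-(D+D'+D'D)$. Hence
$$\|Q_\theta\|_F\le n^{o(1)},\qquad\|Q_\theta(I-E_\theta)\|_F\le n^{-1/4+o(1)}.$$
For $\theta\ne\vartheta$ in $\Theta$,
$$Q_\theta Q_\vartheta=Q_\theta(I-E_\theta)Q_\vartheta+Q_\theta E_\theta(I-E_\vartheta)Q_\vartheta.$$
Therefore $\|Q_\theta Q_\vartheta\|_1\le n^{-1/4+o(1)}$.

**Step 4: conclusion.** Almost everywhere, the gradient of $\bar\Lambda_\theta$ is $Q_\theta e$ times a scalar in $[0,n^{1/20}]$. The singular value decomposition and Cauchy–Schwarz give $\mathbb E|e'Me_s|\le\|M\|_1$ for every real matrix $M$. By (T5), for $\theta\ne\vartheta$,
$$|\operatorname{Cov}_0(\bar\Lambda_\theta,\bar\Lambda_\vartheta)|\le n^{1/10}\|Q_\theta Q_\vartheta\|_1=o(1).$$
Each variance is at most $n^{1/10}=o(|\Theta|)$. The average $\bar\Lambda=|\Theta|^{-1}\sum_\theta\bar\Lambda_\theta$ thus has variance $o(1)$ and mean at most one. By (T4) and (E.7),
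$$\mathcal R_1\ge\mathbb E_0\min(1,\bar\Lambda)\ge\mathbb E_0\bar\Lambda-\sqrt{\operatorname{Var}_0\bar\Lambda}\ge1-C\tau-o(1).$$
All estimates are uniform in $\delta$. ∎
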